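\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\C}{\mathcal{C}}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Hess}{Hess}

\title{Obstructions to definable isometric embeddings of Riemannian manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that Nash's isometric embedding theorem can fail inside an o-minimal structure, even locally and in arbitrary codimension. There is an analytic-geometric category $\C$ such that every compact analytic manifold of dimension at least two carries a dense set of smooth $\C$-metrics for which no open piece is isometric to a $\C$-submanifold of a Euclidean space. For each $n\geq2$ there is also an o-minimal structure in which the failure first occurs in dimension $n$, for an analytic metric. Finally, we prove a splitting theorem valid in all o-minimal structures: a complete definable submanifold whose intrinsic isometry group is cocompact is the Riemannian product of a Euclidean space and a compact manifold.
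\end{abstract}

\section{Introduction}

Let $M$ be a complete Riemannian manifold. For the problem
\[
\min_{x\in M} f(x),
\]
Bento, Cruz Neto and Oliveira \cite{BCO} proved that bounded sequences of inexact descent methods converge when $f$ satisfies the Kurdyka-Lojasiewicz inequality. They obtain that inequality in two tame settings. In the first, $M$ is an abstract analytic manifold and $f$ belongs to an analytic-geometric category $\C$. In the second, $M$ is a definable submanifold of a Euclidean space, with the induced metric, and $f$ is definable. In \cite[Remark 4.2]{BCO} they propose to reach the second setting by applying Nash's theorem \cite{Nash} to a small piece of a manifold.

Nash's theorem, however, produces a smooth submanifold and says nothing about definability. Since the metric of a definable submanifold is definable in suitable charts, the question has to be put for metrics that are tame themselves.

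\medskip
{\bf Problem 1.} {\it If a smooth metric belongs to an analytic-geometric category $\C$, is at least one small piece of the manifold isometric to a $\C$-submanifold of some $\R^N$?}
\medskip

There are reasons to expect a positive answer. The codimension is free. The linearized embedding equation at a free map is solved by linear algebra, and explicit formulas give isometric embeddings in spaces of indefinite signature; see Gromov's survey \cite{Gromov}. For analytic metrics the answer is positive by the Janet-Cartan theorem. Van Vliet \cite{Vliet}, who asks which tame manifolds have tame isometric embeddings, singles out the compact case and observes that the analytic embedding theorem \cite{GJ} covers compact analytic manifolds. We have not found the local question within a fixed category in the literature.

We answer Problem 1 in the negative, with a dense set of metrics on every compact connected analytic manifold of dimension at least two (Theorem~\ref{thA}). In those examples the obstruction already appears on curves, but this is not its only source. Theorem~\ref{thB} gives an o-minimal structure in which every definable metric of dimension less than $n$ embeds definably near almost every point, while an analytic definable metric of dimension $n$ does so nowhere.

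These two theorems keep the structure fixed. For whole manifolds one can look for obstructions that no enlargement of the structure removes.

\medskip
{\bf Problem 2.} {\it Which homogeneous manifolds, or more generally which complete manifolds with cocompact isometry group, are isometric to a submanifold of $\R^N$ definable in some o-minimal structure?}
\medskip

Grimm, Prieto and van Vliet \cite{GPV} showed that a tame isometric embedding forces at most Euclidean volume growth. Rogov \cite{Rogov} obtained homogeneity results for universal covers carrying a definable, not necessarily induced, metric. We prove that the manifolds in Problem 2 are products of $\R^k$ and a compact manifold, and that for analytic metrics this condition is also sufficient (Theorem~\ref{thC}). This rules out manifolds that are semialgebraic and homogeneous and satisfy the volume bound.

Several of our tools come from elsewhere. Model completeness is taken from Rolin, Speissegger and Wilkie \cite{RSW}, and Lemma~\ref{exist} is a version of a theorem of Gabrielov \cite{Gab}. The description of definable maps by regular systems follows the method of Wilkie; see \cite{JW}. The examination of the highest derivative in Lemma~\ref{positive} goes back to Hilbert \cite{Hilbert}, as does the idea of counting Taylor coefficients to exclude superpositions. The genericity condition of Lemma~\ref{generic} is modelled on Le Gal's strong transcendence \cite{LeGal}.

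Section~\ref{s2} collects the results that we quote. Section~\ref{s3} reduces definable maps to differential expressions. Sections~\ref{s4} and \ref{s5} contain the two local theorems, and Section~\ref{s6} the splitting theorem.

\section{Preliminaries on o-minimal structures and quasianalytic classes}\label{s2}

All structures expand the real field, and definability allows real parameters. We use cell decomposition, monotonicity, uniform finiteness, definable choice and curve selection as in \cite{DM}. An o-minimal structure $\OO$ containing $\R_{an}$ determines an analytic-geometric category $\C$, whose sets are those that are locally $\OO$-definable in analytic charts. A {\it $\C$-metric} is a Riemannian metric whose coefficients in analytic charts are locally $\OO$-definable. Manifolds have no boundary. We write $j^ka=(\partial^\alpha a)_{|\alpha|\leq k}$ for the $k$-jet of a function $a$.

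Put $m_k=\prod_{j=1}^k\log(j+e)$. For $0<t\leq1$, let $\E^t$ be the Denjoy-Carleman class of smooth functions $f$ that satisfy, on each compact subset of their domain and for some $C$,
\[
|\partial^\alpha f|\leq C^{|\alpha|+1}\,|\alpha|!\;m_{|\alpha|}^{\,t}\qquad\mbox{for all }\alpha .
\]
These classes increase with $t$. The sequence $(m_k^t)$ is logarithmically convex, $(m_{k+1}/m_k)^{1/k}$ is bounded, and $\sum_k 1/(k\log^t(k+e))=\infty$. The following facts are therefore classical; see \cite{BM,RS}.

\begin{proposition}\label{DC}
The class $\E^t$ contains the analytic functions. It is closed under sums, products, composition, differentiation, implicit functions, and division by a coordinate when the quotient is smooth. Solutions of an ordinary differential equation in normal form with right-hand side in $\E^t$ belong to $\E^t$. The class is quasianalytic: a function in $\E^t$ on a connected open set vanishes if its Taylor series vanishes at one point.
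\end{proposition}

\begin{theorem}[{\cite[Sections 3 and 5]{RSW}}]\label{RSW}
Let $\mathcal Q$ be a quasianalytic class of smooth functions on open subsets of Euclidean spaces, defined by a local condition and containing the polynomials. Suppose that $\mathcal Q$ is closed under sums, products, composition, differentiation, implicit functions and division by a coordinate. Then the structure generated by the restrictions of its members to compact boxes is o-minimal and polynomially bounded, and has $C^\infty$ cell decomposition. Moreover, each of its definable sets is defined by an existential formula in these restricted functions.
\end{theorem}

\section{Definable maps and differential expressions}\label{s3}

Fix $\nu\geq1$, a function $a\in\E^1(\R^\nu)$, and $\mu\in\{1,2,\ldots,\infty\}$. Call {\it generators} the partial derivatives of $a$ of all orders $\geq 0$ and the analytic functions of at most $\mu$ variables. Let $\OO(a,\mu)$ be the structure generated by their restrictions to compact boxes.

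A {\it basic function} on an open subset of $\R^q$ is a real polynomial in the coordinates and in generators evaluated at tuples of coordinates. The $\nu$-tuples at which derivatives of $a$ are evaluated are its {\it arguments}. Basic functions belong to $\E^1$, and their partial derivatives are basic.

\begin{lemma}\label{exist}
The structure $\OO(a,\mu)$ is o-minimal and polynomially bounded, and has $C^\infty$ cell decomposition. Every definable set is a finite union of coordinate projections of sets $\{w\in W:f(w)=0\}$, with $W$ open and $f$ basic on $W$.
\end{lemma}
\begin{proof}
Call a set existential if it is defined by an existential formula in the restricted generators. Let $\mathcal Q$ consist of the functions in $\E^1$ all of whose partial derivatives have existential graphs over the compact boxes of their domain. This is a local condition, and the generators satisfy it.

The rules of differentiation show that $\mathcal Q$ is closed under sums, products, composition, differentiation and implicit functions. Suppose that $f=x_1h$ with $f\in\mathcal Q$ and $h$ smooth. Where $x_1\neq0$, the derivative $\partial^\alpha h$ is rational in $x_1$ and the derivatives of $f$. Where $x_1=0$, it equals $\partial^{\alpha+e_1}f/(\alpha_1+1)$. Hence $h\in\mathcal Q$.

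Theorem~\ref{RSW} thus applies to $\mathcal Q$, which generates $\OO(a,\mu)$, and all definable sets are existential. In an existential formula, introduce a variable for each subterm and distinguish whether each generator is evaluated inside its box. This gives finitely many systems of basic equations and strict inequalities. For each system, let $W$ be given by the inequalities and the domains of the generators, and let $f$ be the sum of the squares of the equations.
\end{proof}

\begin{definition}
Write $w=(x,z,v)\in\R^\nu\times\R^N\times\R^{q-\nu-N}$. A regular system at $w^0$ consists of $q-\nu$ basic functions that vanish at $w^0$ and whose Jacobian with respect to $(z,v)$ is invertible there. Their zero set near $w^0$ is a manifold $\Gamma$ on which $z=F(x)$, and we say that the system defines $F$. The tuple $x$ is always counted among the arguments of the system.
\end{definition}

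\begin{lemma}\label{regular}
Let $U\subset\R^\nu$ be open and nonempty, and let $F:U\to\R^N$ be definable in $\OO(a,\mu)$. Then, near some point of $U$, the map $F$ is defined by a regular system.
\end{lemma}
\begin{proof}
By Lemma~\ref{exist} there is a set $A=\{w\in W:f(w)=0\}\subset\R^q$ that projects into the graph of $F$ and whose $x$-projection is not a null set. Let $\mathcal R$ be the countable ring generated by $1$, $f$ and all partial derivatives of $f$. For each finite tuple in $\mathcal R$, the points where its members vanish with independent differentials form a manifold. By Sard's theorem we can choose $w^0\in A$ such that $x^0$ is a regular value of $x$ on all these manifolds.

Take a tuple $f_1,\ldots,f_r$ of maximal length whose manifold $V$ contains $w^0$. Cramer's rule gives vector fields $X_1,\ldots,X_{q-r}$, with coefficients in $\mathcal R$, that form a frame of $TV$ near $w^0$. If $h\in\mathcal R$ vanishes at $w^0$, maximality gives $X_jh(w^0)=0$, and again $X_jh\in\mathcal R$. By induction, $f|_V$ is flat at $w^0$. Since $V$ has an $\E^1$ parametrization, $V\subset A$ near $w^0$.

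Finally, $x|_V$ is a submersion at $w^0$. Adding suitable affine equations to $f_1,\ldots,f_r$ gives a regular system whose zero set lies in $A$.
\end{proof}

We shall use two operations on regular systems. Let $k$ bound the orders of the derivatives of $a$ that occur.

\medskip\noindent{\bf Separating the arguments.} Suppose that two arguments $y,y'$ agree on $\Gamma$ near $w^0$, where $y'$ is not the tuple $x$. Replace each $\partial^\alpha a(y')$ by $\partial^\alpha a(y)$ and add the equations $y=y'$. The new equations vanish on $\Gamma$, and their differentials still span its conormal space. Keeping $q-\nu$ independent ones, we get a regular system with the same $\Gamma$ and fewer arguments. If $y$ and $y'$ do not agree near $w^0$, a small move of $w^0$ along $\Gamma$ makes their values different. So we can always arrange that the arguments have distinct values at $w^0$.

\medskip\noindent{\bf Freeing an argument.} Suppose that the argument $y$ is a chart of $\Gamma$ at $w^0$, with value $y^0$. Replace each $\partial^\alpha a(y)$ by a new variable $u_\alpha$, leaving the other arguments alone. The Jacobian with respect to the coordinates outside $y$ is unchanged and invertible. The implicit function theorem therefore solves the new equations as
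\begin{equation}\label{free}
w=\Phi(y,u),\qquad u=(u_\alpha)_{|\alpha|\leq k}.
\end{equation}
If $b$ is smooth and $j^kb(y^0)=j^ka(y^0)$, then $y\mapsto\Phi(y,j^kb(y))$ parametrizes the zero set of the system obtained by putting $b$ in place of $a$ at the argument $y$. For $b=a$ it parametrizes $\Gamma$.

\medskip
The next lemma uses the positivity of the Euclidean metric. Let
\[
D=\frac{\partial}{\partial y_1}+\sum_\alpha u_{\alpha+e_1}\frac{\partial}{\partial u_\alpha}
\]
be the total derivative in the first variable.

\begin{lemma}\label{positive}
Let $c(y)$ be smooth and $\varepsilon\neq0$. No smooth map $Z(y,(u_\alpha)_{|\alpha|\leq k})$ with values in $\R^N$ satisfies
\[
\|DZ\|^2=c(y)+\varepsilon u_0
\]
identically on an open box in the variables $(y,(u_\alpha)_{|\alpha|\leq k+1})$.
\end{lemma}
\begin{proof}
If $Z$ does not depend on $u$, neither does the left side, which is impossible. Otherwise take $\alpha$ with $|\alpha|$ maximal such that $\partial Z/\partial u_\alpha\not\equiv0$, and put $\beta=\alpha+e_1$. Then $Z$ does not depend on $u_\beta$, so $DZ$ is affine in $u_\beta$ with coefficient $\partial Z/\partial u_\alpha$. Differentiating the identity twice in $u_\beta$ gives $2\|\partial Z/\partial u_\alpha\|^2\equiv0$, a contradiction.
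\end{proof}

In Problem 1 the isometry is not assumed to be definable. We recover its definability from curvature. For an $n$-dimensional metric $g$ with scalar curvature $S$ and Laplacian $\Delta$, put
\[
I_g=(S,\Delta S,\ldots,\Delta^{n-1}S).
\]

\begin{lemma}\label{curv}
Let $n\geq2$.
\begin{itemize}
\item[(i)] There is a polynomial $c$, positive on the closed unit ball of $\R^n$, such that $dI_g(0)$ is invertible for $g=c\sum_i dx_i^2$.
\item[(ii)] Let $g$ be a smooth metric on a nonempty open set $U\subset\R^n$, definable in $\OO(a,\mu)$, with $dI_g$ invertible on a dense set. Then any isometry $\iota$ of $(U,g)$ onto an open subset of a definable $C^1$ submanifold $X\subset\R^N$ is smooth and definable on some open box.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Take $c=1+\delta h$ with $h=\sum_{j=1}^nx_j^{2j+1}/(2j+1)!$. The Euclidean Laplacian $\Delta_0$ satisfies $\Delta_0^jh=x_j+O(\|x\|^3)$ for $1\leq j\leq n$, and $\Delta^{j-1}S=-(n-1)\delta\,\Delta_0^jh+O(\delta^2)$ in $C^1$. Hence $dI_g(0)=-(n-1)\delta\,\mathrm{Id}+O(\delta^2)$, and any small $\delta>0$ will do.

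(ii) By cell decomposition, a dense open subset of $X$ is smooth and has definable smooth charts. On its preimage $\iota$ is smooth, by the Myers-Steenrod theorem. There the map $I_X$ associated with the induced metric is definable, and $I_X\circ\iota=I_g$. Near a point where $dI_g$ is invertible we get $\iota=I_X^{-1}\circ I_g$, with a definable local inverse.
\end{proof}

\section{Failure of Nash's theorem in an analytic-geometric category}\label{s4}

\begin{theorem}\label{thA}
There is an analytic-geometric category $\C$ with the following property. Let $M$ be a compact connected analytic manifold of dimension $n\geq2$. Every smooth metric on $M$ is a $C^\infty$ limit of smooth $\C$-metrics $g$ such that no nonempty open subset of $(M,g)$ is isometric to a $C^1$ submanifold of any $\R^N$ belonging to $\C$.
\end{theorem}

The proof needs three lemmas. The category is generated by a function $a$ whose regularity deteriorates strictly from left to right. As a result, $a$ cannot be recovered near a point by solving a differential equation built from its values further left.

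\begin{lemma}\label{function}
There is a $1$-periodic function $a\in\E^1(\R)$ such that, for every $t\in(0,1)$, $a$ is of class $\E^t$ on $(0,t)$ and on no open subinterval of $(t,1)$.
\end{lemma}
\begin{proof}
Consider the seminorms
\[
\|a\|_{I,t}=\sup_{k\geq0,\;x\in I}\frac{|a^{(k)}(x)|}{k!\,m_k^t},
\]
where either $(I,t)=([0,1],1)$, or $t\in(0,1)$ is rational and $I\subset(0,t)$ is a compact interval with rational endpoints. The smooth $1$-periodic functions for which they are all finite form a Fr\'echet space $\mathcal F$. For rationals $0<s<r<1$, let $\mathcal N_{s,r}$ consist of those $a\in\mathcal F$ that satisfy $|a^{(k)}(r)|\leq C^{k+1}k!\,m_k^s$ for some $C$ and all $k$. Any $a\in\mathcal F$ outside all the $\mathcal N_{s,r}$ has the required properties. Each $\mathcal N_{s,r}$ is a linear subspace and a countable union of closed sets. By Baire's theorem, it suffices to show that it is proper.

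Fix $\sigma\in(s,r)$, put $\lambda_l=\log^\sigma(l+e)$, and consider the series of Borel type
\[
h(x)=\sum_{l\geq1}\frac{2^{-l}m_l^\sigma\lambda_l^{-l}}{1+\lambda_l^2x^2}.
\]
Since $(\lambda_l)$ increases, $m_l^\sigma\lambda_l^{k-l}\leq m_k^\sigma$ for all $k$ and $l$. The $k$th derivative of $(1+\lambda^2x^2)^{-1}=\mathrm{Re}\,(1-i\lambda x)^{-1}$ is bounded by $k!\lambda^k$, and for even $k$ its value at $0$ is $(-1)^{k/2}k!\lambda^k$. Therefore
\begin{equation}\label{bounds}
|h^{(k)}|\leq k!\,m_k^\sigma\quad(k\geq0),\qquad |h^{(k)}(0)|\geq2^{-k}k!\,m_k^\sigma\quad(k\geq2\mbox{ even}).
\end{equation}
Also, $h$ extends holomorphically off the imaginary axis, with $|h(\zeta)|\leq|\mathrm{Re}\,\zeta|^{-2}$. So the periodic function $H(x)=\sum_{j\in\mathbb Z}h(x-r+j)$ belongs to $\E^\sigma$, is analytic off $r+\mathbb Z$, and differs from $h(x-r)$ by an analytic function near $r$.

Every positive power of $m_k$ grows faster than any exponential. Thus $\|H\|_{I,t}<\infty$ when $t>\sigma$. The same holds when $t\leq\sigma$, because $H$ is then analytic near $I\subset(0,r)$. Hence $H\in\mathcal F$, while \eqref{bounds} gives $H\notin\mathcal N_{s,r}$.
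\end{proof}

For the rest of the section, $a$ is this function and $\OO=\OO(a,\infty)$. The structure $\OO$ is o-minimal and contains $\R_{an}$. Let $\C$ be its category.

\begin{lemma}\label{ode}
Let $0<t<y^0<1$, and let $R(y,u_0,\ldots,u_l)$ be of class $\E^t$ on an open box around $(y^0,j^la(y^0))$. If $R(y,j^la(y))=0$ for $y$ near $y^0$, then $R\equiv0$.
\end{lemma}
\begin{proof}
We use induction on $l$, starting from the trivial case $l=-1$, in which there are no variables $u_j$. Consider the curve $(y,j^la(y))$ over a small interval $J\subset(t,1)$ around $y^0$, and put $R_i=\partial^iR/\partial u_l^i$.

Suppose that $R_i$ vanishes along the curve but $R_{i+1}$ is nonzero at one of its points. Near that point, the implicit function theorem gives $a^{(l)}=G(y,j^{l-1}a)$ with $G\in\E^t$. By Proposition~\ref{DC}, $a$ is of class $\E^t$ on a subinterval of $J$, contrary to Lemma~\ref{function}.

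So all the $R_i$ vanish along the curve. Quasianalyticity in $u_l$ gives $R(y,j^{l-1}a(y),\tau)=0$ for $y\in J$ and all admissible $\tau$. Now apply the induction hypothesis for each $\tau$.
\end{proof}

\begin{lemma}\label{curve}
Let $c$ be analytic on an open interval $J$, and let $\varepsilon\neq0$. No $\OO$-definable $C^1$ map $F:J\to\R^N$ satisfies $\|F'\|^2=c+\varepsilon a$.
\end{lemma}
\begin{proof}
Otherwise Lemma~\ref{regular} gives a regular system whose curve $\Gamma$ satisfies
\begin{equation}\label{speed}
\|dz\|^2=(c(x)+\varepsilon a(x))\,dx^2 .
\end{equation}
Among all regular systems that satisfy \eqref{speed} for some analytic $c$, take one with the fewest arguments. Here each argument is a single coordinate.

No argument is constant on an arc of $\Gamma$. Indeed, we could move $w^0$ to that arc and replace $a$, at that argument, by its Taylor polynomial of degree $k+1$. This would change neither the arc nor the Jacobian, and would remove an argument.

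After moving $w^0$, we may thus assume that every argument is a chart of $\Gamma$ and has a noninteger value at $w^0$. Since $a$ is periodic, integer translations of the coordinates bring these values into $(0,1)$. By separating the arguments we make the values distinct.

Let $y$ be the argument with the largest value $y^0$. Choose $t\in(0,y^0)$ larger than the values of all the other arguments, and free $y$. By Lemma~\ref{function} the resulting equations are of class $\E^t$, and hence so is the map $\Phi$ in \eqref{free}. Denote its $x$- and $z$-components by $X$ and $Z$, and put
\[
R=\begin{cases}
\|DZ\|^2-c(y)-\varepsilon u_0,&\mbox{if $y$ is the argument $x$},\\
\|DZ\|^2-(c(X)+\varepsilon a(X))(DX)^2,&\mbox{otherwise}.
\end{cases}
\]
In the second case $X$ takes values near $x^0<t$. So in both cases $R$ is of class $\E^t$. By \eqref{speed}, $R(y,j^{k+1}a(y))=0$, and Lemma~\ref{ode} gives $R\equiv0$ near the base point.

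In the first case this contradicts Lemma~\ref{positive}. In the second, replace $a$ at the argument $y$ by its Taylor polynomial $b$ of degree $k+1$ at $y^0$. The new system has the same Jacobian at $w^0$, so it is regular. Its curve $\Phi(y,j^kb(y))$ satisfies \eqref{speed} because $R\equiv0$. It has fewer arguments, which is again a contradiction.
\end{proof}

\subsubsection*{Proof of Theorem~\ref{thA}}
Fix $p\in M$ and a chart at $p$. The determinant of $dI_g(p)$ is a rational function of a finite jet of $g$, and it is not identically zero by Lemma~\ref{curv}(i). It is therefore nonzero for a dense open set of smooth metrics. By the Morrey-Grauert embedding theorem and polynomial approximation, analytic metrics are dense and $M$ carries a nonconstant analytic function $\phi$. So it suffices to treat
\begin{equation}\label{metric}
g=g_0+\varepsilon\,a(\phi)\,d\phi^2,
\end{equation}
where $g_0$ is analytic, $dI_{g_0}(p)$ is invertible, and $\varepsilon>0$ is small.

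This $g$ is a $\C$-metric of class $\E^1$, and $dI_g(p)$ is invertible. By quasianalyticity and connectedness, $dI_g$ is invertible on a dense set. Suppose that an open subset of $(M,g)$ is isometric to a $C^1$ submanifold belonging to $\C$. Inside that subset take a small analytic chart with first coordinate $x_1=\phi$. By Lemma~\ref{curv}(ii), the isometry is definable on a box. Its restriction $F$ to a segment parallel to the $x_1$-axis satisfies $\|F'\|^2=c+\varepsilon a$, where $c$ is the restriction of $(g_0)_{11}$. This contradicts Lemma~\ref{curve}. \qed

\begin{remark}
One timelike direction removes the obstruction for the metrics \eqref{metric}. Adding a constant, we may take $a>0$. Let $F_0$ be an analytic isometric embedding of $(M,g_0)$, given by \cite{GJ}, and put $\rho=\sqrt{\varepsilon a(\phi)}$. Then $(F_0,\rho\cos\phi,\rho\sin\phi,\rho)$, a form of Nash's twist, is an isometric $\C$-embedding of $(M,g)$ in Minkowski space, with time as the last coordinate.
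\end{remark}

\begin{remark}
Theorem~\ref{thA} also holds for a structure containing $\R_{an,\exp}$. Since $\OO$ is polynomially bounded and contains $\R_{an}$, its expansion by $\exp$ is o-minimal, and the functions definable there are piecewise compositions of $\exp$, $\log$ and $\OO$-definable functions \cite[Theorem B]{DS}. A submanifold definable in the expansion is thus locally $\OO$-definable on a dense open subset.
\end{remark}

\section{Failure beginning in a prescribed dimension}\label{s5}

\begin{theorem}\label{thB}
For each $n\geq2$ there are an o-minimal structure $\OO$ and an $\OO$-definable analytic metric $g$ on the unit ball $B\subset\R^n$ such that:
\begin{itemize}
\item[(i)] every definable metric on an open subset of $\R^l$, $l<n$, has a definable isometric embedding in a Euclidean space near each point of a dense open set;
\item[(ii)] no nonempty open subset of $(B,g)$ is isometric to a definable $C^1$ submanifold of any $\R^N$.
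\end{itemize}
\end{theorem}

Here algebraic independence takes the place of the regularity scale. Put $d_L=\binom{L+n}{n}$.

\begin{lemma}\label{generic}
There is an analytic function $a$ on $\R^n$ such that, for all $L$ and all distinct points $y^1,\ldots,y^p$, the field generated over $\mathbb Q$ by $j^La(y^1),\ldots,j^La(y^p)$ has transcendence degree at least $pd_L-pn$.
\end{lemma}
\begin{proof}
Let $a=\sum_\beta\xi_\beta x^\beta/\beta!$, with the $\xi_\beta$ independent and uniform in $[-1,1]$. If the conclusion fails, some tuple of jets lies in an algebraic set $V\subset\R^{pd_L}$, defined over $\mathbb Q$, of codimension greater than $pn$. There are countably many triples $(p,L,V)$, so it suffices to show that each occurs with probability zero.

Fix the coefficients with $|\beta|>p(L+1)$ and denote the others by $\xi$. By Hermite interpolation, the map $(\xi,y^1,\ldots,y^p)\mapsto(j^La(y^i))_i$ is a submersion where the $y^i$ are distinct. The preimage of $V$ is then a finite union of submanifolds of codimension greater than $pn$. Its projection to the $\xi$-space is a null set, and Fubini's theorem finishes the proof.
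\end{proof}

\subsubsection*{Proof of Theorem~\ref{thB}}
Take $a$ from Lemma~\ref{generic} and put $\OO=\OO(a,n-1)$. This structure is contained in $\R_{an}$, so its metrics are analytic on dense open sets. There the Janet-Cartan theorem gives local analytic isometric embeddings. In dimension $l<n$ their components are generators, which proves (i).

Let $g=c\sum_idx_i^2+\varepsilon a\,dx_1^2$, with $c$ as in Lemma~\ref{curv}(i) and $\varepsilon>0$ small. Then $dI_g$ is invertible at $0$, and hence on a dense set. Suppose that (ii) fails. Lemmas~\ref{curv}(ii) and \ref{regular} give a regular system defining a map $F$ with $\|\partial_1F\|^2=c+\varepsilon a$. Separate its arguments and free $x$. Then $F(x)=Z(x,j^ka(x))$ with $Z$ analytic.

The analytic function $R=\|DZ\|^2-c-\varepsilon u_0$ vanishes along the graph of $j^{k+1}a$. By Lemma~\ref{positive} it is not identically zero, so not all its $u$-derivatives vanish along that graph. Hence some $u$-derivative $R_1$ of $R$, possibly $R$ itself, satisfies
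\begin{equation}\label{pde}
R_1(x,j^{k+1}a(x))=0
\end{equation}
and has a nonzero linearization
\[
P=\sum_\alpha\frac{\partial R_1}{\partial u_\alpha}(x,j^{k+1}a(x))\,\partial^\alpha .
\]
Let $r$ be the order of $P$. Move the base point slightly so that the principal part of $P$ is nonzero at $x^0$. The values $y^1=x^0,y^2,\ldots,y^p$ of the arguments stay distinct. The principal part at $x^0$ maps the homogeneous polynomials of degree $i+r$ in $x-x^0$ onto those of degree $i$. Solving degree by degree, we see that
\begin{equation}\label{onto}
b\mapsto j^L(Pb)(x^0)\quad\mbox{has rank }d_L\quad\mbox{for every }L.
\end{equation}

We now count. By implicit differentiation, there is a constant $C\geq k+1$, independent of $L$, such that the derivatives of $R_1$ of order at most $L$ at the base point lie in the field $K_L$ generated over $\mathbb Q$ by:
\begin{itemize}
\item a fixed finite set, consisting of $w^0$, $j^{k+1}a(x^0)$, $\varepsilon$, and the coefficients of $c$ and of the system;
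\item the jets $j^{L+C}a(y^2),\ldots,j^{L+C}a(y^p)$;
\item the $(L+C)$-jets, at fixed points, of finitely many fixed functions of at most $n-1$ variables.
\end{itemize}
The transcendence degree of $K_L$ is at most $(p-1)d_{L+C}+O(L^{n-1})$.

Differentiating \eqref{pde} up to order $L$ at $x^0$ gives polynomial relations over $K_L$ among the $d_{L+k+1}-d_{k+1}$ numbers $\partial^\alpha a(x^0)$ with $k+1<|\alpha|\leq L+k+1$. Their Jacobian is the matrix of \eqref{onto} with $d_{k+1}$ columns deleted, so it has rank at least $d_L-d_{k+1}$. These numbers therefore have transcendence degree at most $d_{L+k+1}-d_L$ over $K_L$. Adjoining the remaining derivatives, we find that $j^{L+C}a(x^0)$ has transcendence degree at most $d_{L+C}-d_L$ over $K_L$. Lemma~\ref{generic} now yields
\[
pd_{L+C}-pn\leq pd_{L+C}-d_L+O(L^{n-1}).
\]
This is false for large $L$, because $d_L\sim L^n/n!$. \qed

\section{A splitting theorem for definable submanifolds}\label{s6}

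In this section the o-minimal structure is arbitrary. An isometry group is {\it cocompact} if the translates of some compact set cover the manifold. Neither the embedding nor the isometries below are assumed to be definable, and the isometries need not extend to $\R^N$.

\begin{theorem}\label{thC}
Let $M$ be a complete connected Riemannian manifold with cocompact isometry group. If $M$ has a $C^2$ isometric embedding $F:M\to\R^N$ with definable image, then $M$ is isometric to $\R^k\times K$, with $K$ compact. Conversely, an analytic Riemannian manifold of this form is isometric to a submanifold definable in $\R_{an}$.
\end{theorem}

We first record three consequences of o-minimality. Let $X=F(M)$ and $n=\dim M$. Denote by $\Pi(x)$ the orthogonal projection onto $T_xX$, and by $\mathrm{II}$ the second fundamental form.

\begin{lemma}\label{tame}
\begin{itemize}
\item[(i)] $X$ is closed in $\R^N$.
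\item[(ii)] $\|x-\Pi(x)x\|/\|x\|\to0$ as $\|x\|\to\infty$ in $X$.
\item[(iii)] There is $C$ such that $\int_{X\cap B}\|\mathrm{II}\|\leq Cr^{n-1}$ for every Euclidean ball $B$ of radius $r$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) A point of the closure is the limit of a definable arc in $X$. Near its end the arc is $C^1$ with monotone coordinates, so it has finite length. By completeness the limit lies in $X$.

(ii) Otherwise the ratio is bounded away from zero along a definable curve $\gamma$ in $X$ with $\|\gamma(s)\|=s$ for large $s$. By monotonicity and l'H\^opital's rule, $\gamma(s)/s$ and $\gamma'(s)$ have the same limit. Since $\gamma'(s)$ is tangent to $X$, this is a contradiction.

(iii) At each point of $X$, the tangent space has slope bounded in terms of $N$ over some coordinate $n$-plane. By cell decomposition, $X$ is, up to a null set, a finite union of definable $C^2$ graphs of bounded slope over open subsets of such planes. On each graph the entries of $\Pi$ are definable $C^1$ functions bounded by $1$. On lines parallel to the $j$th axis they have a uniformly bounded number of intervals of monotonicity, so the integrals of $\|\partial_j\Pi\|$ along these lines are uniformly bounded. Apply Fubini's theorem on a cube of side $2r$, and use that $\mathrm{II}(v,w)=(d\Pi(v))w$ for tangent vectors $v,w$.
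\end{proof}

\subsubsection*{Proof of Theorem~\ref{thC}}
Call a smooth function affine if its Hessian vanishes. A nonconstant affine function on a complete manifold splits off a line, by the flow of its gradient. Write $M=\R^k\times Y$ with $k$ maximal. Then affine functions on $Y$ are constant, so the affine functions on $M$ are exactly those of the factor $\R^k$. Their gradients span the tangent spaces of the flats $\R^k\times\{y\}$. Hence every isometry of $M$ permutes these flats.

Suppose that $Y$ is not compact, and let $y_i\to\infty$ in $Y$. By Lemma~\ref{tame}(i), $F$ is proper. So $\|F\|$ attains its minimum on $\R^k\times\{y_i\}$ at a point $p_i$, and $\|F(p_i)\|\to\infty$. Passing to a subsequence, choose isometries $\sigma_i$ such that $o_i=\sigma_i^{-1}(p_i)$ converges to a point $o$. Define
\[
v_i=\frac{F(p_i)}{\|F(p_i)\|},\qquad b_i=\langle F\circ\sigma_i-F(p_i),v_i\rangle .
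\]
The functions $b_i$ are $1$-Lipschitz and $b_i(o_i)=0$. We may therefore assume that they converge locally uniformly to a function $b$ with $b(o)=0$.

Fix $r>0$. The map $F\circ\sigma_i$ sends the ball $B(o_i,r)$ into the Euclidean ball of radius $r$ about $F(p_i)$. By Lemma~\ref{tame}(ii), the component of $v_i$ normal to $X$ has norm at most $\eta_i$ on this image, where $\eta_i\to0$. The gradient of $\langle\cdot,v_i\rangle$ on $X$ is $\Pi v_i$, and its Hessian is $\langle\mathrm{II},v_i\rangle$. With Lemma~\ref{tame}(iii), we obtain
\[
1-\eta_i^2\leq\|\grad b_i\|^2\leq1\ \mbox{ on }B(o_i,r),\qquad
\int_{B(o_i,r)}\|\Hess b_i\|\leq C\eta_ir^{n-1}.
\]
So $\Hess b=0$ in the sense of distributions. In particular $b$ is harmonic, hence smooth and affine. The fields $\grad b_i$ are bounded in $W^{1,1}_{\rm loc}$, so by Rellich's theorem they converge in $L^1_{\rm loc}$. Thus $\|\grad b\|=1$.

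Since $b$ is affine, $\grad b$ is tangent to the flats. The points $o_i'=\exp_{o_i}(-\grad b)$ converge to a point $o'$ with $b(o')=-1$, and $\sigma_i(o_i')$ lies on the flat through $p_i$. The vector $\zeta_i=F(\sigma_i(o_i'))-F(p_i)$ has norm at most $1$, and the choice of $p_i$ gives $\|F(p_i)+\zeta_i\|\geq\|F(p_i)\|$. Squaring, we get
\[
b_i(o_i')=\langle\zeta_i,v_i\rangle\geq-\frac1{2\|F(p_i)\|}.
\]
In the limit $b(o')\geq0$, a contradiction. Hence $Y$ is compact.

For the converse, affine functions on an analytic manifold are analytic, so $K$ is a compact analytic Riemannian manifold. By \cite{GJ} it is isometric to a compact analytic submanifold $K'$ of a Euclidean space, and $\R^k\times K'$ is definable in $\R_{an}$. \qed

\begin{remark}
On the group $\R^2\times S^1$ of rigid motions of the plane, consider the left-invariant metric
\[
d\theta^2+dx^2+dy^2+(\cos\theta\,dx+\sin\theta\,dy)^2 .
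\]
It is semialgebraic, homogeneous and bi-Lipschitz to the product metric, so it satisfies the volume bound of \cite{GPV}. Its volume growth is quadratic. A splitting as in Theorem~\ref{thC} would thus have $k=2$ and be flat, whereas the scalar curvature is $-1/4$. So this manifold is not isometric to a $C^2$ submanifold definable in any o-minimal structure.
\end{remark}

\section{Conclusion}

Problem 1 has a negative answer, and Theorem~\ref{thC} settles Problem 2 for analytic metrics, in particular for homogeneous manifolds. Tame Riemannian manifolds therefore cannot in general be replaced by isometric definable submanifolds. The convergence theorems of \cite{BCO} are not affected, since their proofs use no embedding. Theorems~\ref{thA} and \ref{thB} concern a fixed structure, and they leave open whether a compact smooth definable Riemannian manifold always has an isometric embedding definable in some larger o-minimal structure.

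\end{document}
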